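# Damped Step Length Adaptation on Ridge Functions: An Exact Trade-off and a Memory Threshold at $N^{3/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cumulative step length adaptation and two-point adaptation are predicted to reach half of the optimal stationary progress rate on the parabolic ridge. This paper determines how far that fraction can be raised, and at what cost on the sphere. It considers the noise-free $(\mu/\mu,\lambda)$-ES with fixed population sizes as the dimension $N$ grows, and rates that are guaranteed from every initial state. The admissible rules are rotation invariant and change the logarithm of the mutation strength by $O(1/N)$ per step. They may use the ranked mutation vectors of the last $T$ steps and a fixed set of test comparisons in the current step.

If $T=o(N^{3/4})$, a rule that attains a fraction $\eta>0$ of the optimal rate on the sphere attains at most a fraction $(1+\sqrt{1-\eta})/2$ on the parabolic ridge. This bound is approached with $T=1$. The supremum of the fractions that such rules attain simultaneously on the sphere and on all ridges with topology parameter $\alpha\ge2$ is $3/4$. If $T/N^{3/4}\to\infty$, a single rule can be optimal on the sphere and arbitrarily close to optimal on the parabolic ridge.

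**Keywords**

Evolution strategies, step length adaptation, ridge functions, lower bounds.

## 1 Introduction

A step length adaptation rule has to work without knowing which function it faces. (Arnold and MacLeod, 2006) compare four such rules on ridge functions. In their high-dimensional approximation, cumulative step length adaptation and two-point adaptation settle in the same state, which on the parabolic ridge yields half of the optimal progress rate. Hierarchically organised strategies do better, but use isolation periods of order $N$. Two questions arise. How much can a rule with a short view of the past gain? And how far back must a rule look in order to gain more?

On the parabolic ridge alone, any rule can be improved by biasing it toward longer steps. The questions become substantial when the same rule must also be efficient on the sphere. We answer both for *damped* rules, which change the mutation strength by a factor $1+O(1/N)$ per step. That is the speed at which the rules of (Arnold and MacLeod, 2006) operate.

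The stationary behaviour of evolution strategies on ridges was computed by (Oyman and Beyer, 2000) and (Beyer, 2001a). Particular adaptation rules on ridges are also studied by (Herdy, 1992), (Meyer-Nieberg, 2007), and (Beyer and Hellwig, 2012), by experiment or by approximate dynamics. (Hansen et al., 2014) and (Krause et al., 2017) propose criteria for assessing rules across several test functions. Rigorous analyses such as (Toure et al., 2023) and (Gissler, 2026) establish linear convergence of given algorithms to a minimum. The lower bounds of (Jägersküpper, 2008) for isotropic sampling hold however the step length is chosen, and so do not measure the difficulty of choosing it. The memory lower bounds of (Marsden et al., 2022) concern the bits needed for general convex optimisation. We know of no earlier bound that relates the performance of a class of rules on ridges to their performance on the sphere, or to the length of their memory.

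That a smooth level set looks like a sphere for a single step is an old heuristic (Beyer, 2001b). Our main lemma shows that a ridge keeps looking like a sphere, in total variation, for $o(N^{3/4})$ steps. A rule with less memory therefore responds to both in the same way. On a ridge with $1<\alpha\le2$, however, the curvature grows more slowly along the run than on the sphere. The step length relative to the curvature thus ends up no larger than on the sphere, although the ridge calls for a larger one. All proofs concern the stochastic algorithm itself, with $N\to\infty$ first and the running time, in units of $N$ steps, growing second.

Section 2 fixes the setting. Section 3 proves the bound for rules with short memory. Section 4 approaches the bound with a success based rule, and Section 5 breaks it with a rule whose memory just exceeds $N^{3/4}$. Section 6 collects the findings and their limitations.

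## 2 Preliminaries

This section describes the strategy and the objective functions. It then gives versions, with error terms, of the known progress formulas.

### 2.1 Basic Strategy

Fix $1\le\mu<\lambda$. Let $M$ be the average of the $\mu$ largest of $\lambda$ independent standard normal variables, and put
$$c=c_{\mu/\mu,\lambda}=\mathrm E[M],\qquad h=\mu c^2/N .$$
In step $t$ the strategy draws independent standard normal vectors $\mathbf z_t^{(1)},\dots,\mathbf z_t^{(\lambda)}\in\mathbb R^N$ and ranks them by decreasing $f(\mathbf x_t+\sigma_t\mathbf z_t^{(j)})$. With $\mathbf z_t^{(j;\lambda)}$ denoting the $j$th best, it sets
$$\mathbf w_t=\frac1\mu\sum_{j=1}^\mu\mathbf z_t^{(j;\lambda)},\qquad \mathbf x_{t+1}=\mathbf x_t+\sigma_t\mathbf w_t,\qquad \sigma_{t+1}=\sigma_t\exp(hG_t).\tag{1}$$
Let $\mathcal F_t$ be generated by the mutation vectors of the steps before $t$. A *damped control* is any sequence of $\mathcal F_{t+1}$-measurable variables $G_t$ with $|G_t|\le K$, where $K$ does not depend on $N$.

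### 2.2 Objective Functions and Normalisations

Rescaling the search space by $(\alpha d)^{1/(\alpha-1)}$ turns the ridge $x_1-d(\sum_{i\ge2}x_i^2)^{\alpha/2}$, $\alpha>1$, into a positive multiple of
$$f(\mathbf x)=\mathbf e\cdot\mathbf x-\varrho^\alpha/\alpha,\qquad \varrho=\|P\mathbf x\|,\qquad P=I-\mathbf e\mathbf e^{\mathsf T},\tag{2}$$
where $\mathbf e$ is the first unit vector. The sphere is the case $\mathbf e=\mathbf 0$, $\alpha=2$. In both cases the normalised gradient is
$$\mathbf n=q\,\mathbf e-\kappa P\mathbf x,\qquad q=\sqrt{1-p},\qquad \kappa=\sqrt p/\varrho.\tag{3}$$
Here $p=\varrho^{2(\alpha-1)}/(1+\varrho^{2(\alpha-1)})$ on a ridge and $p=1$ on the sphere. The level set has curvature $\kappa$ in all but at most one of its principal directions.

Put $\sigma^*=\sigma N/(\mu c)$ and call $(\sigma^*,\varrho)$ the *state*. The step length relative to the curvature is $s=\kappa\sigma^*$, so that $\sigma\kappa=hs/c$. Define
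$$r=\frac{s^2}{2p}-s,\qquad k=\frac{\mathrm d\log\kappa}{\mathrm d\log\varrho}=(\alpha-1)(1-p)-1,\qquad B=kr.\tag{4}$$
Lemma 2 identifies $r$ and $B$ as the rates of change of $\log\varrho$ and $\log\kappa$. On the sphere $B=s-s^2/2$. In general, the shortfall from that value is
$$\Delta=s-\frac{s^2}2-B=(1-p)\left((\alpha-1)s+(2-\alpha)\frac{s^2}{2p}\right).\tag{5}$$

### 2.3 Single Step Performance

An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $N$. The symbol $\tilde O$ hides powers of $\log N$, and $o_P$ and $O_P$ denote orders in probability. All estimates are uniform over damped controls with given $K$ and over initial states in a compact subset of $(0,\infty)^2$. They therefore also apply, conditionally on $\mathcal F_t$, to the run from time $t$ onward.

We use the following fact from (Davidson and Szarek, 2001, Theorem II.13). With probability at least $1-2\mathrm e^{-u^2/2}$, all singular values of an $N\times m$ standard normal matrix, $m\le N$, lie within $\sqrt m+u$ of $\sqrt N$. For $m=o(N)$ they are thus $(1+o(1))\sqrt N$ w.o.p.

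**Lemma 1.** *Condition on $\mathcal F_t$ and drop the index $t$.*

*(a) W.o.p., every $\mathbf v=\sum_j\omega_j\mathbf z^{(j)}$ with $\omega$ in a fixed bounded set satisfies $\|\mathbf v\|^2=N\|\omega\|^2+\tilde O(\sqrt N)$ and*
$$\frac{f(\mathbf x+\sigma\mathbf v)-f(\mathbf x)}{\sigma\|\nabla f(\mathbf x)\|}=\mathbf n\cdot\mathbf v-\frac{\sigma\kappa}2\|\mathbf v\|^2+\tilde O(1/N).\tag{6}$$

*(b) With probability $1-\tilde O(N^{-1/2})$, the offspring are ranked in the order of the $\mathbf n\cdot\mathbf z^{(j)}$. Moreover, $\|\mathrm E[\mathbf w]-c\,\mathbf n\|=\tilde O(N^{-1/2})$.*

*(c) For every fixed vector $\mathbf v$, $\mathrm E[(\mathbf v\cdot\mathbf w)^2]\le\lambda\|\mathbf v\|^2$, and $\mathbf v\cdot\mathbf w=\tilde O(\|\mathbf v\|)$ w.o.p.*

*Proof.* W.o.p., the Gram matrix of the $\mathbf z^{(j)}$ is $NI+\tilde O(\sqrt N)$, and their projections onto the span of $\mathbf e$ and $P\mathbf x$ are $\tilde O(1)$. The step $\sigma\mathbf v$ then changes $\varrho^2$ by $D=2\sigma P\mathbf x\cdot\mathbf v+\sigma^2\|P\mathbf v\|^2=\tilde O(1/N)$. It changes $f$ by $\sigma\mathbf e\cdot\mathbf v-\varrho^{\alpha-2}D/2+O(D^2)$. This gives (a). Part (c) follows from $|\mathbf v\cdot\mathbf w|\le\max_j|\mathbf v\cdot\mathbf z^{(j)}|$.

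By (a), the offspring are ranked by the independent standard normal variables $\mathbf n\cdot\mathbf z^{(j)}$ up to errors $\tilde O(N^{-1/2})$. This gives the first claim in (b). The average $\mathbf w'$ selected by those variables has mean $c\,\mathbf n$. By reflection symmetry, $\mathrm E[\mathbf w]$ lies in the span of $\mathbf e$ and $P\mathbf x$. The projection of $\mathbf w-\mathbf w'$ onto that span has Gaussian tails and vanishes with probability $1-\tilde O(N^{-1/2})$. This gives the second claim. ∎

### 2.4 Long Term Performance

**Lemma 2.** *Fix $\tau>0$ and a smooth function $\psi$. There is a compact subset of $(0,\infty)^2$ in which, under any damped control, the state remains w.o.p. up to time $\tau/h$. W.o.p., for all $t\le t'\le\tau/h$,*
$$\psi(\log\varrho_{t'})-\psi(\log\varrho_t)=h\sum_{i=t}^{t'-1}\psi'(\log\varrho_i)\,r_i+\tilde O\big(\sqrt{t'-t}/N\big),\tag{7}$$
$$\mathbf e\cdot(\mathbf x_{t'}-\mathbf x_t)=h\sum_{i=t}^{t'-1}\sigma_i^*q_i+\tilde O\big(\sqrt{t'-t}/N\big).\tag{8}$$

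*Proof.* While the state is in a compact set, Lemma 1 shows that w.o.p. the increment of $\log\varrho$ is
$$\frac{\sigma P\mathbf x\cdot\mathbf w}{\varrho^2}+\frac{\sigma^2N}{2\mu\varrho^2}+\tilde O(N^{-3/2}).$$
The first two terms are $\tilde O(1/N)$ w.o.p., and their sum has conditional mean $hr+\tilde O(N^{-3/2})$. Likewise, $\sigma\mathbf e\cdot\mathbf w$ has conditional mean $h\sigma^*q+\tilde O(N^{-3/2})$. Truncation at size $\tilde O(1/N)$ changes these means negligibly. Taylor's theorem, Azuma's inequality, and a union bound give Eqs. (7) and (8) up to and including the first exit from the compact set.

Now $|\log(\sigma_t/\sigma_0)|\le K\tau$ and $-1/2\le r\le\sigma^{*2}/(2\varrho^2)$. Up to the exit, therefore,
$$\log\varrho_0-\tau/2-o(1)\le\log\varrho_t\le\max(\log\varrho_0,0)+\tau\mathrm e^{2K\tau}\sigma_0^{*2}/2+o(1).$$
A compact set with these ranges in its interior is w.o.p. not left. ∎

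Martingales below are tacitly stopped on leaving this set. With $t=\lfloor\tau/h\rfloor$, performance on the sphere and on a ridge is measured by
$$\frac2\tau\log\frac{\varrho_0}{\varrho_t}\qquad\text{and}\qquad\frac1\tau\,\mathbf e\cdot(\mathbf x_t-\mathbf x_0),\tag{9}$$
respectively. By Lemma 2, these equal the time averages of $s(2-s)$ and of $\sigma^*q=s\varrho^{2-\alpha}$, up to $o(1)$.

A rule *attains efficiency $\eta$ on the sphere* if the following holds for every initial state and every $\epsilon>0$. For all sufficiently large $\tau$, the first quantity in Eq. (9) is at least $\eta-\epsilon$ with probability tending to one as $N\to\infty$. *Attaining progress rate $\varphi^*$ on a ridge* is defined in the same way from the second quantity. The normalisation of $\varphi^*$ is that of (Arnold and MacLeod, 2006).

### 2.5 Optimal Performance

As $s(2-s)\le1$, the efficiency on the sphere is at most one. On a ridge, the distance from the axis is stationary when $s=2p$. The progress rate $s\varrho^{2-\alpha}$ is then
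$$\Phi_\alpha(s)=s^{\vartheta}(2-s)^{1-\vartheta},\qquad \vartheta=\frac{\alpha}{2(\alpha-1)},\qquad 0<s<2.\tag{10}$$
The *optimal stationary rate* is $\sup_s\Phi_\alpha(s)$. It is infinite for $\alpha<2$ and equals $2$ for $\alpha=2$. For $\alpha>2$ it is $\Phi_\alpha(2\vartheta)$, which is Eq. (20) of (Arnold and MacLeod, 2006). The state that they find for cumulative and two-point adaptation is $\varrho=s=1$, with progress rate $\Phi_\alpha(1)=1$.

## 3 Rules with Short Memory

This section defines the class of rules and bounds the performance of all its members with memory $o(N^{3/4})$.

### 3.1 Algorithms

Fix a finite set $\Omega\subset\mathbb R^\lambda$, independent of $N$. The *record* of length $T$ at step $t$ consists of:

1. all inner products among the ranked mutation vectors $\mathbf z_i^{(j;\lambda)}$ with $t-T<i\le t$ and $1\le j\le\lambda$;
2. the ranking by fitness of the *test points* $\mathbf x_t+\sigma_t\sum_j\omega_j\mathbf z_t^{(j;\lambda)}$, $\omega\in\Omega$.

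A *damped rule with memory $T=T(N)$* is a damped control for which $G_t=G(\text{record at step }t)$ whenever $t\ge T-1$. The function $G$ is measurable with values in $[-K,K]$, may depend on $N$, and is otherwise arbitrary. The first item allows every rotation invariant use of the ranked vectors.

Two-point adaptation with the damping used by (Arnold and MacLeod, 2006) is such a rule with $T=1$. Their version of cumulative step length adaptation has a search path that fades over $\sqrt N$ steps. It becomes such a rule if the path is cut off after, say, $\sqrt N\log^2N$ steps and $G_t$ is clipped at an arbitrarily large constant.

### 3.2 Analysis

The first lemma is a standard combination of Pinsker's inequality with the chain rule for relative entropy. (Bubeck and Ganguly, 2018) use these tools to compare Gram matrices with Gaussian matrices.

**Lemma 3.** *Let $Y_1,\dots,Y_m$ be adapted to a filtration $(\mathcal G_j)$, and let $\Lambda$ be $\mathcal G_0$-measurable. Let $D_j$ be the relative entropy of the law of $Y_j$ given $\mathcal G_{j-1}$ with respect to $\mathcal N(0,1)$. Let $Y^0$ be standard normal in $\mathbb R^m$ and independent of $\Lambda$. For every $\epsilon>0$, the total variation distance between $(\Lambda,Y)$ and $(\Lambda,Y^0)$ is at most $\Pr(\sum_jD_j>\epsilon)+\sqrt{\epsilon/2}$.*

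*Proof.* Replace $Y_j$ with a fresh standard normal variable whenever $D_1+\dots+D_j>\epsilon$. This event is $\mathcal G_{j-1}$-measurable, so the conditional relative entropies of the new sequence sum to at most $\epsilon$. By convexity, their expectations do not increase if one conditions only on $\Lambda$ and the earlier terms of that sequence. The chain rule and Pinsker's inequality complete the proof. ∎

The next lemma says that a short record reveals nothing about the objective function beyond the value of $s$.

**Lemma 4.** *Let $T=o(N^{3/4})$. There are distributions $Q_{N,\varsigma}$, $\varsigma>0$, depending neither on $f$ nor on the control, with the following property. On the sphere and on every ridge, under any damped control, the total variation distance between the record of steps $0,\dots,T-1$ and $Q_{N,\varsigma}$ tends to zero, uniformly for $|\varsigma-s_0|=O(N^{-1/4})$.*

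*Proof.* Number the $m=\lambda T$ mutation vectors $\mathbf z_1,\dots,\mathbf z_m$ in the order in which they are drawn, and let $t(j)$ be the step to which $\mathbf z_j$ belongs. Gram–Schmidt orthonormalisation gives
$$\mathbf z_j=\sqrt N\sum_{l\le j}\Lambda_{jl}\mathbf u_l .$$
By rotation invariance, the frame $(\mathbf u_l)$ is uniformly distributed and independent of the lower triangular matrix $\Lambda$. Let $\mathcal G_j$ be generated by $\Lambda,\mathbf u_1,\dots,\mathbf u_j$. Then $\mathcal F_{t(j)}\subset\mathcal G_{j-1}$.

*Step 1: the reference distribution.* Put $\beta=h\varsigma/c$. Given $\Lambda$ and a vector $Y\in\mathbb R^m$, rank the vectors of steps $0,1,\dots$ in turn by the scores
$$y_j=(\Lambda Y)_j-\beta\left(\sum_{i<t(j)}\mathbf w_i\cdot\mathbf z_j+\frac{\|\mathbf z_j\|^2-N}2\right).\tag{11}$$
Here the $\mathbf w_i$ are formed from the rankings already made, and all inner products are read off from $N\Lambda\Lambda^{\mathsf T}$. Rank the test points of the last step by $\sum_j\omega_jy^{(j;\lambda)}-\beta N\|\omega\|^2/2$, where the $y^{(j;\lambda)}$ are the ordered scores of that step. This defines a record $\mathcal R(\Lambda,Y)$. Let $Q_{N,\varsigma}$ be the law of $\mathcal R(\Lambda,Y^0)$.

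We construct a vector $Y$ such that $(\Lambda,Y)$ is close in law to $(\Lambda,Y^0)$ and the true record is $\mathcal R(\Lambda,Y)$ with probability $1-o(1)$.

*Step 2: the true run in the form of Eq. (11).* Let $\Pi$ be the projection onto a fixed plane containing $\mathbf e$ and $P\mathbf x_0$. Define $A_t>0$ and a unit vector $\boldsymbol\nu_t$ in that plane by
$$A_t\boldsymbol\nu_t=\mathbf n_t+\kappa_t(\mathbf x_t-\mathbf x_0)=\big(q_t+\kappa_t\,\mathbf e\cdot(\mathbf x_t-\mathbf x_0)\big)\mathbf e-\kappa_tP\mathbf x_0 .$$
With $t=t(j)$, put
$$\xi_j=\sqrt N\,\boldsymbol\nu_t\cdot\mathbf u_j,\qquad y_j=\frac1{A_t}\left(\mathbf n_t\cdot\mathbf z_j-\sigma_t\kappa_t\frac{\|\mathbf z_j\|^2-N}2\right).$$
Expanding $\mathbf z_j$ in the frame gives
$$\boldsymbol\nu_t\cdot\mathbf z_j=(\Lambda\xi)_j+\sum_{l\le\lambda t}\big((\boldsymbol\nu_t-\boldsymbol\nu_{t(l)})\cdot\mathbf u_l\big)(\mathbf u_l\cdot\mathbf z_j).$$
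As $\mathbf x_t-\mathbf x_0=\sum_{i<t}\sigma_i\mathbf w_i$, Eq. (11) holds exactly, with the true $\mathbf w_i$, for $Y=\xi+\Lambda^{-1}\delta$, where
$$\begin{aligned}\delta_j&=\mathbf v_t\cdot\mathbf z_j+\Big(\beta-\frac{\kappa_t\sigma_t}{A_t}\Big)\frac{\|\mathbf z_j\|^2-N}2,\\ \mathbf v_t&=\sum_{l\le\lambda t}\big((\boldsymbol\nu_t-\boldsymbol\nu_{t(l)})\cdot\mathbf u_l\big)\mathbf u_l+\sum_{i<t}\Big(\beta-\frac{\kappa_t\sigma_i}{A_t}\Big)\mathbf w_i .\end{aligned}\tag{12}$$
The vector $\mathbf v_t$ is $\mathcal F_t$-measurable and lies in the span of $\mathbf u_1,\dots,\mathbf u_{\lambda t}$. Since $\mathbf u_l\cdot\mathbf z_j=\sqrt N\Lambda_{jl}$, the variable $\delta_j$ is $\mathcal G_{j-1}$-measurable. So is $(\Lambda^{-1}\delta)_j$, because $\Lambda^{-1}$ is lower triangular.

*Step 3: the shift is small.* Let $\mathcal A_t\in\mathcal F_t$ be the event that the matrix $(\mathbf z_1,\dots,\mathbf z_{\lambda t})$ has norm at most $2\sqrt N$ and that
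$$\|A_i\boldsymbol\nu_i-\mathbf n_0\|+|\kappa_i-\kappa_0|\le N^{-1/4}\qquad\text{for all }i\le t.$$
By Lemma 2 and $T/N=o(N^{-1/4})$, all $\mathcal A_t$ with $t<T$ hold w.o.p.

On $\mathcal A_t$, the coefficients $\beta-\kappa_t\sigma_i/A_t$ are $O(N^{-5/4})$, and $\|\boldsymbol\nu_t-\boldsymbol\nu_i\|=O(N^{-1/4})$. Hence
$$\|\mathbf v_t\|^2=O(N^{-1/2})\sum_{l\le\lambda t}\|\Pi\mathbf u_l\|^2+O(N^{-5/2}\cdot NT).$$
Now $\mathrm E\|\Pi\mathbf u_l\|^2=2/N$, and $\mathbf z_j$ is standard normal and independent of $\mathcal F_{t(j)}$. Therefore
$$\sum_{j\le m}\mathrm E\big[\delta_j^2\,\mathbf 1_{\mathcal A_{t(j)}}\big]=O(T^2/N^{3/2})=o(1).$$
As $\|\Lambda^{-1}\|\le2$ w.o.p., it follows that $\|\Lambda^{-1}\delta\|=o_P(1)$.

*Step 4: $Y$ is nearly normal.* Given $\mathcal G_{j-1}$, the vector $\mathbf u_j$ is uniform on the unit sphere of a space of dimension $n=N-j+1$. Thus $\xi_j$ is distributed as $a_jX$, where
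$$a_j^2=\frac Nn\Big(1-\sum_{l<j}(\boldsymbol\nu_{t(j)}\cdot\mathbf u_l)^2\Big)$$
and $X$ has mean zero, variance one, and density $C_n(1-x^2/n)_+^{(n-3)/2}$ with $C_n\le(2\pi)^{-1/2}$. The ratio of this density to the standard normal one is largest at $x^2=3$, where it is at most $1+O(1/n)$; compare (Diaconis and Freedman, 1987). The relative entropy of $X$ is therefore $O(1/N)$. Scaling and shifting give
$$D_j=O(1/N)+\frac{a_j^2-1}2-\log a_j+\frac{(\Lambda^{-1}\delta)_j^2}2 .\tag{13}$$

For a fixed unit vector $\boldsymbol\nu$, the sum $\sum_{l<j}(\boldsymbol\nu\cdot\mathbf u_l)^2$ is beta distributed with mean $(j-1)/N$ and variance $O(T/N^2)$. A quadratic form on a plane is a linear function of its values in three fixed directions. The supremum of the squared deviation over all unit vectors of our plane thus also has mean $O(T/N^2)$. Consequently $\sum_j\mathrm E[(a_j^2-1)^2]=O(T^2/N^2)$.

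Near $a=1$ we have $(a^2-1)/2-\log a=O((a^2-1)^2)$. Eq. (13) and Step 3 now give $\sum_jD_j=o_P(1)$. By Lemma 3, the law of $\mathcal R(\Lambda,Y)$ is within $o(1)$ of $Q_{N,\varsigma}$.

*Step 5: the records agree.* By Eq. (6), the true ranking in step $t$ is w.o.p. by $A_ty_j+\tilde O(1/N)$. Given $\mathcal F_t$, the $A_ty_j$ of that step are independent. Each equals $\zeta-\sigma_t\kappa_t\zeta^2/2$ plus a term independent of the standard normal variable $\zeta=\mathbf n_t\cdot\mathbf z_j$. For $|\zeta|\le\log N$, the slope in $\zeta$ is at least $1/2$. Two of them are thus within $\tilde O(1/N)$ of each other with probability $\tilde O(1/N)$.

With probability $1-\tilde O(T/N)$, all true rankings are therefore those of the $y_j$. By induction over the steps, they are then the rankings in $\mathcal R(\Lambda,Y)$.

In the last step, $y_j=\mathbf n_t\cdot\mathbf z_j+o(1)$ and $\sigma_t\kappa_tN=\beta N+o(1)$ w.o.p. By Lemma 1(a), the normalised fitness of each test point is within $o(1)$ of its reference score. For distinct $\omega,\omega'\in\Omega$ and each of the $\lambda!$ possible orders of the offspring, the difference of the two fitness values is, up to $o(1)$, a normal variable with variance $\|\omega-\omega'\|^2>0$. The test rankings hence agree with probability $1-o(1)$ as well. ∎

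It remains to pass from $T$ steps to order $N$ steps. An arbitrary rule need not have a limiting differential equation, as its mean response to $s$ may oscillate ever more rapidly with growing $N$. The proof below counts crossings of short intervals instead.

**Theorem 1.** *Let $1<\alpha\le2$ and $0<\eta\le1$. If a damped rule with memory $o(N^{3/4})$ attains efficiency $\eta$ on the sphere and progress rate $\varphi^*$ on the ridge with parameter $\alpha$, then*
$$\varphi^*\le\Phi_\alpha\big(1+\sqrt{1-\eta}\big).\tag{14}$$
*In particular, $\varphi^*\le1+\sqrt{1-\eta}$ on the parabolic ridge.*

*Proof.* Choose $1+\sqrt{1-\eta}<a<a'<2$ and put $\epsilon=(\alpha-1)(2-a')/8$. Consider a run on the sphere from $\varrho_0=1$, $s_0=a'$, and a run on the ridge from $\varrho_0=s_0=1$. We have $a(2-a)<\eta$. Fix any $\tau$ so large that the efficiency of the first run over horizon $\tau$ exceeds $(a(2-a)+\eta)/2$ with probability tending to one.

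*Blocks and cells.* Divide time into blocks of $H=\lfloor N^{3/4}\rfloor$ steps. There are $O(N^{1/4})$ blocks up to time $\tau/h$. By Lemma 2, w.o.p. $\log s$ varies by at most $\ell=CN^{-1/4}$ within each block of either run, for a constant $C$. Pack $J=\Theta(N^{1/4})$ adjacent half-open *cells* of length $2\ell$ into $[\log a,\log a']$. For a cell with midpoint $\log\varsigma$, define
$$\bar G(\varsigma)=\int G\,\mathrm dQ_{N,\varsigma},\qquad b(\varsigma)=\bar G(\varsigma)+\varsigma-\varsigma^2/2 .$$
These numbers are the same for both runs.

Suppose that a block starts at time $t$ with $\log s_t$ in this cell. For $t+T\le i<t+H$, Lemma 4 gives $\mathrm E[G_i\mid\mathcal F_{i-T+1}]=\bar G(\varsigma)+o(1)$ w.o.p. The bounded variables $G_i-\mathrm E[G_i\mid\mathcal F_{i-T+1}]$ are uncorrelated when at least $T$ steps apart. Their sum over the block therefore has variance $O(HT)=o(H^2)$. The first $T$ steps of the block contribute $O(T)=o(H)$ to $\sum_iG_i$.

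Applying Eq. (7) to $\log\kappa$ and using Eq. (5), we obtain
$$\frac{\log s_{t+H}-\log s_t}{hH}=b(\varsigma)-\Delta_t+o_P(1),\tag{15}$$
uniformly over blocks. Call a block *irregular* if it starts in a cell and the error term is at least $\epsilon$ in absolute value. By Markov's inequality, the number of irregular blocks in either run is $o_P(J)$.

Suppose that $s$ passes from at least $a'$ to below $a$. Then for every cell except possibly the lowest, some block starts in that cell and decreases $s$. Indeed, take the block that ends at the first block boundary at which $\log s$ lies below the cell. The symmetric statement holds for upward passages.

*The sphere.* Call a cell *rising* if $b(\varsigma)>\epsilon$. On the sphere $\Delta=0$, so a block that starts in a rising cell and decreases $s$ is irregular. Suppose that at least half of the cells are rising for infinitely many $N$. Falling below $a$ then takes at least $J/2-1$ irregular blocks. For those $N$, with probability tending to one, $s_t\ge a>1$ throughout, and the efficiency is at most $a(2-a)+o(1)$. This contradicts the choice of $\tau$. For all large $N$, at least half of the cells are thus not rising.

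*The ridge.* As long as $s\le a'$, we have $r\le0$ whenever $p\ge a'/2$. Since $p_0=1/2$, Eq. (7) shows that w.o.p. $p\le a'/2+o(1)$ until $s$ first exceeds $a'$. During that time, Eq. (5) and $\alpha\le2$ give
$$\Delta\ge(\alpha-1)(1-p)\ge2\epsilon\qquad\text{whenever }s\ge1 .$$
By Eq. (15), a block that starts during that time in a cell that is not rising, and that increases $s$, is irregular. Exceeding $a'$ thus takes at least $J/2-1$ irregular blocks.

With probability tending to one, therefore, $s_t\le a'$ and $p_t\le a'/2+o(1)$ for all $t\le\tau/h$. As $\varrho$ increases with $p$ and $\alpha\le2$, it follows that $s_t\varrho_t^{2-\alpha}\le\Phi_\alpha(a')+o(1)$. This holds for all large $\tau$, so $\varphi^*\le\Phi_\alpha(a')$. Let $a'$ decrease to $1+\sqrt{1-\eta}$. ∎

For $\eta=1$ the bound is $\varphi^*\le1$, which is the value that (Arnold and MacLeod, 2006) find for cumulative and two-point adaptation. For $1<\alpha<2$, any positive efficiency on the sphere forces a finite bound, although the optimal stationary rate is infinite.

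## 4 Success Based Adaptation

Theorem 1 is approached by a rule that remembers nothing. It is a variant of the success rule of (Rechenberg, 1973), applied to the search point and with a suitably chosen target probability.

### 4.1 Algorithm

Fix $1\le a<a'<2$ and let $\pi(s)=\Pr(M>cs/2)$. As $M$ has a bounded density and full support, $\pi$ is Lipschitz and strictly decreasing on $\mathbb R$. Using $\mathbf x_t$ and $\mathbf x_t+\sigma_t\mathbf w_t$ as test points, set
$$G_t=\frac{\mathbf 1[f(\mathbf x_t+\sigma_t\mathbf w_t)>f(\mathbf x_t)]-\pi(a)}{\pi(a)-\pi(a')},\qquad g_a(s)=\frac{\pi(s)-\pi(a)}{\pi(a)-\pi(a')}.\tag{16}$$
This is a damped rule with memory one. The function $g_a$ is bounded and Lipschitz, has the sign of $a-s$, and is at most $-1$ for $s\ge a'$.

### 4.2 Analysis

Say that a damped control *follows* a bounded Lipschitz function $g(s,B)$ if, for every $\tau$,
$$\max_{t\le\tau/h}\Big|h\sum_{i<t}\big(G_i-g(s_i,B_i)\big)\Big|=o_P(1).$$
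By Lemma 2 and Gronwall's inequality, its state as a function of $ht$ then converges in probability, uniformly on $[0,\tau]$, to the solution of
$$(\log\sigma^*)'=g(s,B),\qquad(\log\varrho)'=r.\tag{17}$$
The right hand sides are locally Lipschitz, and the bounds in the proof of Lemma 2 show that solutions exist for all positive times. Along them, $(\log s)'=g+B$ and $(\log p)'=2(k+1)r$. The following lemma also serves in Section 5.

**Lemma 5.** *Suppose that $g(s,B)=g_a(s)$ for all $B\le B_0$, where $B_0>0$, and that $\sup\{g(s,B):s\ge a'\}<-1/2$. Suppose further that either $1<\alpha\le2$, or $\alpha>2$ and $g\equiv g_a$. Then every solution of Eq. (17) on the ridge satisfies $s\to a$ and $p\to a/2$.*

*Proof.* Let $u=\log(s/(2p))$. It has the sign of $r$, and $u'=g-(k+2)r$. We first show that $p$ has a positive limit.

Let $\alpha\le2$. Then $k<0$, so $u\ge0$ implies $B\le0$ and $g=g_a$. The set $\{2p\le s\le a\}$ is forward invariant: $u'>0$ where $s=2p<a$, we have $s'<0$ where $s=a>2p$, and the corner is an equilibrium. Outside this set, $u=0$ implies $s>a$ and $u'<0$. Hence $u$ eventually keeps its sign, and $p$ is eventually monotone.

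If the limit of $p$ were zero, then eventually $|r|\le s\le2p\to0$, so that $(\log\sigma^*)'\to g_a(0)>0$. This contradicts $\sigma^*=s\varrho/\sqrt p\le2\varrho\sqrt p\to0$.

Let $\alpha>2$ and $g\equiv g_a$, and put $V=|u|+|\log(s/a)|$. As $0<k+1\le\alpha-1$, almost everywhere
$$V'\le\big(|g|-(k+2)|r|\big)+\big(-|g|+|k||r|\big)=-2\min(1,k+1)\,|r|\le-\frac{|(\log p)'|}{\alpha-1}.$$
Thus $\log p$ has finite total variation, and $p$ again has a positive limit.

Call the limit $p_\infty$, and suppose that $p_\infty=1$. Then eventually $-1<k<0$, and $B\le1/2$ because $r\ge-1/2$. So $(\log s)'$ is bounded above by a negative constant for $s\ge a'$, and eventually $s\le a'<2p$. From then on $p$ decreases, which contradicts $p_\infty=1$.

Hence $\varrho$ and $\kappa$ have finite positive limits. As $\sigma^*$ decreases when $s\ge a'$, the variable $s$ is bounded. So $r$ has a bounded derivative and a convergent integral, and therefore $r\to0$. Eventually $g=g_a(s)$, which keeps $s$ away from zero. Now $r\to0$ gives $s\to2p_\infty$. Then $\log\sigma^*$ converges while its derivative tends to $g_a(2p_\infty)$. It follows that $2p_\infty=a$. ∎

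**Theorem 2.** *The rule in Eq. (16) attains efficiency $a'(2-a')$ on the sphere and progress rate $\Phi_\alpha(a)$ on every ridge with $\alpha>1$.*

*Proof.* By Lemma 1, with probability $1-o(1)$ the left hand side of Eq. (6) for $\mathbf v=\mathbf w_t$ is $M-cs_t/2+o(1)$, where $M$ is formed from the $\mathbf n_t\cdot\mathbf z_t^{(j)}$. Hence $\mathrm E[G_t\mid\mathcal F_t]=g_a(s_t)+o(1)$. By Doob's inequality, the rule follows $g_a$. Lemma 5 gives the claim for ridges.

On the sphere, $(\log s)'=g_a(s)+s-s^2/2$ is positive on $(0,a]$ and negative on $[a',\infty)$. So $s$ eventually remains in $[a,a']$, where $s(2-s)\ge a'(2-a')$. ∎

For $0<\eta<1$, take $a'=1+\sqrt{1-\eta}$ and let $a$ increase to $a'$. This shows that Eq. (14) cannot be improved for any $\alpha\in(1,2]$.

**Corollary.** *Consider the fractions of the optimal rate that a damped rule with memory $o(N^{3/4})$ can attain simultaneously on the sphere and on all ridges with $\alpha\ge2$, where on ridges the reference is the optimal stationary rate. Their supremum is $3/4$.*

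*Proof.* By Theorem 1 with $\alpha=2$, such a fraction $\eta>0$ satisfies $2\eta\le1+\sqrt{1-\eta}$. Hence $\eta\le3/4$.

Conversely, take $a=3/2$ and let $a'$ decrease to $a$ in Theorem 2. The efficiency on the sphere tends to $3/4$. For $\alpha\ge2$ we have $\vartheta\in(1/2,1]$ and
$$\log\frac{\sup_s\Phi_\alpha(s)}{\Phi_\alpha(3/2)}=\vartheta\log\frac{4\vartheta}3+(1-\vartheta)\log\big(4(1-\vartheta)\big).$$
The right hand side is convex in $\vartheta$. It equals $\frac12\log\frac43$ at $\vartheta=1/2$ and $\log\frac43$ at $\vartheta=1$, and is thus at most $\log\frac43$. ∎

## 5 Three-Path Adaptation

Cumulative step length adaptation (Ostermeier et al., 1994) measures the correlation between steps, which reveals $s$. The rule of this section also measures how that correlation changes with the time between the steps. This reveals $B$, which is zero in the stationary state on a ridge and positive during convergence on the sphere.

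### 5.1 Algorithm

Let $T/N^{3/4}\to\infty$ and $L=\lfloor\min(T/3,N^{4/5})\rfloor$. Split the last $3L$ steps into three consecutive parts of length $L$. Let $\mathbf S_1,\mathbf S_2,\mathbf S_3$ be the sums of the $\mathbf w_i$ over those parts, oldest first. Compute
$$\hat s=1-\frac{\mathbf S_1\cdot\mathbf S_2}{c^2L^2},\qquad\hat B=\frac{\hat s}2-\frac{\mathbf S_1\cdot(\mathbf S_3-\mathbf S_2)}{\hat s\,c^2hL^3},\tag{18}$$
with $\hat B=0$ if $\hat s\le0$.

Fix $1\le a<a'<2$ and put $B_0=a'(2-a')/4$. Let $\chi(B)$ be $B/B_0-1$ clipped to $[0,1]$, and let $g_0(s)$ be $1-s$ clipped to $[-1,1]$. Set $G_t=g(\hat s,\hat B)$, where
$$g(s,B)=\big(1-\chi(B)\big)\,g_a(s)+\chi(B)\,\big(g_0(s)-1/2\big).\tag{19}$$
Until $3L$ steps are available, set $G_t=0$. This is a damped rule with memory at most $T$. It uses no test points and does not depend on $\alpha$.

### 5.2 Analysis

**Lemma 6.** *On the sphere and on every ridge, under any damped control, the estimates formed from steps $0,\dots,3L-1$ satisfy $\hat s=s_0+o_P(1)$ and $\hat B=B(s_0,p_0)+o_P(1)$, with $B$ as in Eq. (4).*

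*Proof.* Quantities without a time index refer to time $0$. By Lemma 2, the state changes by $o(1)$ during the $3L$ steps. The singular values of the matrix of all mutation vectors are $(1+o(1))\sqrt N$, and $\sigma_t=\sigma(1+O(L/N))$. Hence, w.o.p.,
$$\|\mathbf S_1\|^2=(1+o(1))\frac{LN}\mu,\qquad\|\mathbf x_L-\mathbf x_0-\sigma\mathbf S_1\|=o(\sigma\|\mathbf S_1\|),\qquad\max_{t\le3L}\|\mathbf x_t-\mathbf x_0\|=o(1).$$
In particular, $\|\mathbf n_t-\mathbf n\|=o(1)$. Lemma 1 then gives $\mathbf v\cdot\mathbf S_1=cL\,\mathbf v\cdot\mathbf n+o_P(L)$ for every fixed vector $\mathbf v$ of bounded length. It follows that
$$\mathbf e\cdot\mathbf S_1=cLq+o_P(L),\qquad-\kappa P\mathbf x_0\cdot\mathbf S_1=cLp+o_P(L),\qquad\kappa P(\mathbf x_L-\mathbf x_0)\cdot\mathbf S_1=cLs+o_P(L).$$
The last equation uses $\kappa\sigma N/\mu=cs$ and $\sigma(\mathbf e\cdot\mathbf S_1)^2=o_P(L)$. Thus $X_t=-\kappa P\mathbf x_t\cdot\mathbf S_1$ satisfies
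$$X_L=cL(p-s)+o_P(L).$$

For $L\le t<3L$, the vector $\mathbf S_1$ is $\mathcal F_t$-measurable. By Lemma 1, the increment $X_{t+1}-X_t=-\kappa\sigma_tP\mathbf w_t\cdot\mathbf S_1$ has conditional mean $-hs_tX_t+\tilde O(N^{-3/2}\|\mathbf S_1\|)$ and conditional variance $O(\|\mathbf S_1\|^2/N^2)$. Doob's inequality and $L\le N^{4/5}$ give, uniformly in $t$,
$$X_t=X_L-h\sum_{i=L}^{t-1}s_iX_i+O_P(L/\sqrt N).$$
Since $hL\to0$, this implies $\max_t|X_t-X_L|=o_P(L)$. Substituting back and using $L/\sqrt N=o(hL^2)$ yields
$$X_t=X_L-sh(t-L)X_L+o_P(hL^2).$$

By Eq. (7) and $q^2=1-\kappa^2\varrho^2$,
$$\frac{\kappa_t-\kappa_L}\kappa=Bh(t-L)+o_P(hL),\qquad q\,(q_t-q_L)=-p(B+r)h(t-L)+o_P(hL).$$
Insert these expansions in $\mathbf n_t\cdot\mathbf S_1=q_t\,\mathbf e\cdot\mathbf S_1+(\kappa_t/\kappa)X_t$. This gives $\mathbf n_L\cdot\mathbf S_1=cL(1-s)+o_P(L)$ and, uniformly in $t$,
$$(\mathbf n_t-\mathbf n_L)\cdot\mathbf S_1=cLh(t-L)\big[-p(B+r)+(B-s)(p-s)\big]+o_P(hL^2).$$
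As $pr=s^2/2-sp$, the bracket equals $s^2/2-sB$.

By Lemma 1 once more, $\mathbf S_1\cdot\mathbf S_2$ and $\mathbf S_1\cdot\mathbf S_3$ differ from the respective sums of $c\,\mathbf n_t\cdot\mathbf S_1$ by $O_P(\sqrt L\,\|\mathbf S_1\|)=O_P(L\sqrt N)$. Therefore
$$\begin{aligned}\mathbf S_1\cdot\mathbf S_2&=c^2L^2(1-s)+o_P(L^2),\\ \mathbf S_1\cdot(\mathbf S_3-\mathbf S_2)&=c^2hL^3\,(s^2/2-sB)+o_P(hL^3)+O_P(L\sqrt N).\end{aligned}$$
Finally, $L\sqrt N=o(hL^3)$ because $L/N^{3/4}\to\infty$. ∎

**Theorem 3.** *Let $T/N^{3/4}\to\infty$ and $1\le a<2$. Three-path adaptation attains efficiency $1$ on the sphere and progress rate $\Phi_\alpha(a)$ on every ridge with $1<\alpha\le2$.*

*Proof.* Apply Lemma 6 conditionally at the start of each window. As $g$ is bounded and Lipschitz, and as the state changes by $o(1)$ within a window, $\mathrm E|G_t-g(s_t,B_t)|\to0$ uniformly for $3L\le t\le\tau/h$. The first $3L=o(1/h)$ steps are negligible, so the rule follows $g$.

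For $B\le B_0$ we have $g=g_a$. For $s\ge a'$ we have $g\le\max(-1,1/2-a')<-1/2$. Lemma 5 thus gives the claim for ridges.

On the sphere $B=s-s^2/2$, and
$$(\log s)'=(1-\chi)\big(g_a(s)+s-s^2/2\big)+\chi\,\big(g_0(s)-(1-s)^2/2\big).$$
Both expressions weighted by $1-\chi$ and $\chi$ are positive for $s<1$, and both are negative for $s\ge a'$. For $1\le s\le a'$ we have $B\ge2B_0$ and hence $\chi=1$. So $(\log s)'$ always has the sign of $1-s$, and $s\to1$. ∎

As $a\to2$, the rate $\Phi_\alpha(a)$ tends to the optimal value $2$ for $\alpha=2$ and to infinity for $1<\alpha<2$. With memory $o(N^{3/4})$ and the same efficiency on the sphere, it cannot exceed $1$.

## 6 Summary and Conclusions

For damped rules, fixed population sizes, no noise, and $N\to\infty$, the findings are as follows.

**Rules with short memory** obey the trade-off $\varphi^*\le1+\sqrt{1-\eta}$ between the parabolic ridge and the sphere whenever $T=o(N^{3/4})$. The 50% reported by (Arnold and MacLeod, 2006) cannot be exceeded by such a rule if it is optimal on the sphere. The guarantee across the sphere and all ridges with $\alpha\ge2$ can be raised arbitrarily close to 75%, and no further.

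**Success based adaptation** approaches the whole trade-off curve with memory one. For comparison, the approximate analysis of (Arnold and Beyer, 2004) gives cumulative step length adaptation the efficiency $2(\sqrt2-1)$ on the sphere. At that efficiency the curve allows $\varphi^*=\sqrt2$ on the parabolic ridge, against the predicted value of $1$.

**Three-path adaptation** removes the trade-off on ridges with $1<\alpha\le2$ as soon as $T/N^{3/4}\to\infty$. The exponent $3/4$ is thus sharp. Neither a memory of order $N$ nor a second population is needed for this purpose.

The definition of a damped rule matters for the bound. Theorem 1 says nothing about rules that use fitness values, that remember earlier test comparisons, or that make larger changes to $\sigma$, such as the two-point rule of (Hansen, 2008). Mutative self-adaptation and hierarchically organised strategies sample differently and are not covered either. The constructions are asymptotic, and we make no claim about their merit in moderate dimension.

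Several questions remain open. These include the trade-off at $T=\Theta(N^{3/4})$, the exact trade-off for a single ridge with $\alpha>2$, and the effects of noise. It is also unknown how much memory one damped rule needs in order to be nearly optimal on all ridges at once. Every stationary state on a ridge has $B=0$, so the two estimates in Eq. (18) do not reveal $\alpha$ there.
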